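# Separability in Mixtures of Arbitrary DAGs with Hidden Variables and Several Mixing Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are pooled from several causal models, two variables that are adjacent in none of the models may remain dependent under every conditioning set. Varıcı et al. (2024a) characterized these pairs when the component graphs are trees and a single mixing variable is the only unobserved quantity. This paper gives a necessary and sufficient condition for separability without these restrictions. The components are arbitrary directed acyclic graphs (DAGs), hidden and selection variables are allowed, and there may be any number of latent mixing variables, each with causes of its own. The condition is stated through *relay chains*, which are sequences of directed paths taken from possibly different components, and it yields an explicit separating set. The complexity of the problem is also determined. Separability is decidable in linear time with one mixing variable, and in polynomial time when only mixing variables are hidden. With two binary mixing variables and further hidden variables it is NP-complete, and the exponential factor in the general test is optimal under the strong exponential time hypothesis.

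## 1 Introduction

### 1.1 Motivation

A constraint-based discovery algorithm deletes an edge when it finds a set that makes the two endpoints conditionally independent. Interpreting its output therefore requires knowing which pairs have such a set. In a single DAG the answer is classical, even with hidden variables and selection: a pair has no separating set exactly when an inducing path joins it (Verma & Pearl, 1990; Richardson & Spirtes, 2002). The proof conditions on the observed ancestors of the pair. This fails in a mixture, because an ancestor in one component can be a descendant of a collider in another.

Heterogeneity may also have more than one source. A disease subtype may alter one mechanism while an unrecorded laboratory protocol alters another. Merging the two sources into one mixing variable loses information. If independent mixing variables $y_0$ and $y_1$ act only through the edges $y_0\to i$ and $y_1\to j$, then $X_i$ and $X_j$ are independent, although the merged model declares them inseparable.

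### 1.2 Contribution

The starting point is Theorem 3 of Varıcı et al. (2024a), which characterizes separable pairs in fully observed mixtures of trees with one mixing variable. The contributions are as follows.

- **An exact condition in general mixtures.** Theorem 1 characterizes the separability of two sets of nodes for arbitrary components, hidden variables, selection variables and any number of latent mixing variables. No shared topological order is needed.
- **A direct test for one mixing variable.** Theorem 2 reduces this case to two closure computations, however many variables are hidden. The tree theorem follows as a special case.
- **The boundary of tractability.** Theorem 3 shows that several mixing variables and additional hidden variables are each tractable alone, but NP-complete together. Theorem 4 shows that finding a smallest separating set is NP-hard already for two fully observed components.

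### 1.3 Related Work

**Mixtures of DAGs.** Saeed et al. (2020) prove a Markov property for the composite DAG and represent it by an ancestral graph under an order-compatibility assumption. Strobl (2023) gives a Markov property for several independent mixing variables, in a model with latent and selection variables. Varıcı et al. (2024a) study when a separating set exists. They obtain a sufficient condition for general components and an exact one for trees, and these results are restated in their later work on interventions (Varıcı et al., 2024b). To our knowledge, they are the strongest published conditions that do not assume order compatibility.

**Separators in a single graph.** In one DAG or ancestral graph, a separator subject to inclusion and exclusion constraints can be found in linear time, and a smallest one in polynomial time (Tian et al., 1998; van der Zander et al., 2019). Meek & Sadeghi (2026) characterize the mixed graphs in which every nonadjacent pair is separable. Theorems 3 and 4 show that the single-graph algorithms have no efficient counterpart for general mixtures unless P = NP.

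**Context-specific models.** Parent sets that depend on the values of other variables appear in Boutilier et al. (1996), Milch et al. (2005) and Pensar et al. (2015). Tikka et al. (2019) prove NP-hardness of a different problem in such models, namely deciding non-identifiability of a causal effect.

## 2 Separability Framework for General DAG Mixtures

**DAG models.** Let $\mathbf V$ be a finite node set, $H\subseteq\mathbf V$ the hidden nodes, and $Y\subseteq H$ the *mixing nodes*. Each mixing node has finitely many values, and at least two. A *context* $\ell$ is a joint value of $Y$, so the number of contexts is $m\ge 2^{|Y|}$. Each context has a component DAG $\mathcal G_\ell=(\mathbf V,\mathbf E_\ell)$.

Parents and ancestors in $\mathcal G_\ell$ are denoted by $\mathrm{pa}_\ell$ and $\mathrm{an}_\ell$, and a superscript $+$ adds the argument itself. We write $u\overset{\ell}{\to}v$ for $u\in\mathrm{pa}_\ell(v)$ and $u\overset{\ell}{\rightsquigarrow}v$ for $u\in\mathrm{an}_\ell(v)$.

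Every node $v$ has a fixed set $\sigma(v)\subseteq Y$ of *mixing parents*, whose values determine its other parents:

$$\mathrm{pa}_\ell(v)\cap Y=\sigma(v),\qquad \mathrm{pa}_\ell(v)=\mathrm{pa}_{\ell'}(v)\ \text{ whenever $\ell$ and $\ell'$ agree on }\sigma(v). \tag{1}$$

The nodes of $\Delta\triangleq\{v:\sigma(v)\neq\emptyset\}$ are *varying*, and the others are *invariant*. An invariant node has the same parent set $\mathrm{pa}(v)$ in all components.

We call the case $H=Y=\{y\}$, with $y$ parentless, the *basic model*. It is the model of Varıcı et al. (2024a), with $y$ drawn inside each component.

**Probability models.** Suppose that every variable has finitely many values, and at least two. For a joint value $x$, the *input* $\mathrm{in}_v(x)$ is the partial assignment obtained by restricting $x$ to $\mathrm{pa}_{x_Y}(v)$. A parameter $\theta$ specifies a distribution $\theta_v(\cdot\mid\rho)$ for each node $v$ and each possible input $\rho$, and

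$$p_\theta(x)\triangleq\prod_{v\in\mathbf V}\theta_v\big(x_v\mid \mathrm{in}_v(x)\big). \tag{2}$$

In the basic model, summing out $y$ gives the usual mixture with weights $\theta_y$.

**Observation model.** Fix disjoint sets $A,B,I\subseteq\mathbf V\setminus H$, with $A$ and $B$ nonempty. The set $I$ holds the nodes that must be conditioned on, such as selection variables. The nodes that cannot be conditioned on form the set

$$U\triangleq H\cup A\cup B .$$

A set $S$ is *admissible* if $I\subseteq S\subseteq\mathbf V\setminus U$. Whenever $S$ is given, we write $Z\triangleq A\cup B\cup S$. The next definition applies the pruning test for d-separation (Darwiche, 2009) to each component and superposes the results.

**Definition 1 (Pruned Graph)** *The undirected graph $\mathcal P_\ell(S)$ has node set $\mathrm{an}^+_\ell(Z)$. It has an edge $(u-v)$ for every $u\overset{\ell}{\to}v$ with $v\in\mathrm{an}^+_\ell(Z)$ and $u\notin S$. The pruned graph $\mathcal P(S)$ is the union of these graphs over all $\ell$.*

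**Definition 2 (Separability)** *An admissible set $S$ separates $A$ and $B$ if no path of $\mathcal P(S)$ joins $A$ to $B$. The sets $A$ and $B$ are separable if some admissible set separates them.*

Proposition 1 below connects this definition to conditional independence. The remaining definitions are used to state the main condition.

**Definition 3 (Split and Anchor)** *A split is a partition $U=U_0\sqcup U_1$ with $A\subseteq U_0$ and $B\subseteq U_1$. A node $v$ is anchored on side $c\in\{0,1\}$ if $U_c$ meets $\bigcap_\ell \mathrm{pa}^+_\ell(v)$.*

Every node of $U\cup\Delta$ is anchored on at least one side.

**Definition 4 ($c$-path and Relay)** *Fix a split. A directed path $v_0\to\dots\to v_k$ in one component, with $k\ge0$, is a $c$-path if either none of $v_1,\dots,v_k$ is varying, or the first varying one has a mixing parent in $U_c$. There is a relay $w\hookrightarrow w'$ if, for some $c$, the node $w$ is anchored on side $c$ and has a $(1-c)$-path to $w'$.*

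**Definition 5 (Obstruction)** *An obstruction to a split consists of a relay chain*

$$w_0\hookrightarrow w_1\hookrightarrow\dots\hookrightarrow w_k\in A\cup B\cup I,\qquad k\ge 0, \tag{3}$$

*a context $\ell$, and a node $v\in\mathrm{an}^+_\ell(w_0)$ such that $\mathrm{pa}^+_\ell(v)$ meets both $U_0$ and $U_1$.*

Each relay in (3) may use a different component.

## 3 Separability Objective

The inseparable pairs are the edges that survive an exhaustive search for conditional independences. We ask what they reveal about the components, and how hard they are to compute from the components. There are three objectives.

**Objective$_1$:** to characterize separability and construct a separating set when one exists;

**Objective$_2$:** to simplify the characterization when there is one mixing variable;

**Objective$_3$:** to determine when the characterization can be checked efficiently.

## 4 Separability Analysis

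The three subsections treat the objectives in order. The main results are proved in Appendix A, and the supporting Proposition 1 in Appendix B.

### 4.1 Separability in General Mixtures

We first record the meaning of Definition 2. When the mixing nodes are parentless, the *composite DAG* (Saeed et al., 2020; Strobl, 2023) consists of disjoint copies of the components, with all copies of each mixing node identified.

**Proposition 1 (Markov Property and Faithfulness)** *Let $S$ be admissible.*

1. *If the mixing nodes are parentless, then $S$ separates $A$ and $B$ if and only if the copies of $S$ d-separate the copies of $A$ from those of $B$ in the composite DAG.*
2. *If $S$ separates $A$ and $B$, then $X_A\perp\!\!\!\perp X_B\mid X_S$ under every $p_\theta$. Otherwise, for Lebesgue-almost every $\theta$, the vectors $X_A$ and $X_B$ are dependent given each value of $X_S$.*

By the first part, Definition 2 reduces in the basic model to the separability studied by Varıcı et al. (2024a). The theorems below are graphical, so they also cover continuous variables in that model under their mixture faithfulness assumption. By the second part, the theorems describe the conditional independences of almost every discrete distribution in the general model.

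For a split, let $K$ be the set of nodes $w_0$ that begin a chain (3). Let $T_c$ be the set of nodes that have a $c$-path to a node of $K$.

**Theorem 1 (Separability – Necessary and Sufficient Conditions)** *The sets $A$ and $B$ are separable if and only if some split has no obstruction. For every such split,*

$$S^*\triangleq(T_0\cap T_1)\setminus U \tag{4}$$

*is an admissible separating set.*

**Interpreting the condition.** A separating set assigns every node of $U$ to the side of $A$ or the side of $B$. A relay that meets a varying node starts on one side and reaches the other, so the separating set must cut it before that varying node. The edges before the cut point into invariant nodes, and hence exist in all components. The start of the relay thus becomes an ancestor of the conditioning set in *every* component. This is why a chain may change component at each relay. The theorem says that no other mechanism can prevent separation.

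When $Y=\emptyset$, relay chains are ordinary directed paths, and Theorem 1 becomes a cut formulation of the inducing-path criterion.

### 4.2 Properties of Mixtures with One Mixing Variable

Suppose that $Y=\{y\}$. At most one of two separated sets can be connected to $y$, an observation used by Saeed et al. (2020) to prove their Markov property. This removes the need to search over splits. Let $R(A)$ be the smallest set $R\supseteq A$ that is closed under the following rules for every $\ell$.

- **(R1)** If $u\in U$, $u\overset{\ell}{\to}v$ and $v\in R$, then $u\in R$.
- **(R2)** If $u\in U\cap R$, $u\overset{\ell}{\to}v$ and $v\in\mathrm{an}^+_\ell(R\cup B\cup I)$, then $v\in R$.

Define $R(B)$ by exchanging $A$ and $B$.

**Theorem 2 (Separability with One Mixing Variable)** *Let $Y=\{y\}$, with $H$ and $I$ arbitrary. Then $A$ and $B$ are separable if and only if*

$$R(A)\cap(B\cup\{y\})=\emptyset\qquad\text{or}\qquad R(B)\cap(A\cup\{y\})=\emptyset .$$

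*In the first case, $R(A)$ consists of invariant nodes and $I\cup\big(\mathrm{pa}^+(R(A))\setminus U\big)$ is a separating set. The second case is symmetric.*

To compare this with the tree theorem, consider the basic model with $I=\emptyset$. A *child chain* from $i$ to $j$ is a sequence $u_1,\dots,u_k,u_{k+1}=j$, with $k\ge1$, such that

$$i\overset{\ell_t}{\to}u_t\overset{\ell_t}{\rightsquigarrow}u_{t+1}\quad\text{for some context }\ell_t,\qquad t=1,\dots,k, \tag{5}$$

and $u_1$ is varying or is a child of $j$.

**Corollary 1 (Basic Model)** *Let $i$ and $j$ be observed nodes that are adjacent in no component.*

*Case 1) If $i,j\in\Delta$, they are inseparable.*

*Case 2) If $i,j\notin\Delta$, they are inseparable if and only if child chains exist in both directions.*

*Case 3) If $i\notin\Delta$ and $j\in\Delta$, they are inseparable if and only if there is a child chain from $i$ to $j$.*

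*If every component is a tree on the observed nodes, then a shortest child chain has $k=1$ and $u_1\in\Delta$.*

The last sentence recovers Theorems 3 and 6 of Varıcı et al. (2024a).

**Example.** Longer chains are needed beyond trees. Let both components contain $y\to u$, $y\to j$, $i\to w$ and $u\to w$. Add $i\to u$ to $\mathcal G_1$ and $w\to j$ to $\mathcal G_2$. The only directed path from $i$ to $j$ in either component passes through the invariant child $w$, so the tree criterion would declare the pair separable. However, $(u,w,j)$ is a child chain. Indeed, $\mathcal G_2$ forces conditioning on $w$, which opens $i\to u\leftarrow y\to j$ in $\mathcal G_1$.

### 4.3 Algorithmic Perspective

The input lists all components and has size $N\triangleq\sum_\ell(|\mathbf V|+|\mathbf E_\ell|)$. Algorithm 1 implements Theorem 1.

**Algorithm 1**

```
for each split (U_0, U_1) do
    K <- A ∪ B ∪ I;  set T_0, T_1 and every W_l to the empty set
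    apply the following rules until nothing changes:
      1. if w is in K, add w to T_0, T_1 and every W_l
      2. if v is in W_l, add pa_l(v) to W_l,
         and to each T_c for which σ(v) meets U_c
      3. if v is in T_c and is invariant, add pa(v) to T_c
      4. if w is in T_{1-c} and is anchored on side c, add w to K
    if there is no l and v in W_l with pa_l^+(v) meeting both sides
        return (T_0 ∩ T_1) \ U
return "inseparable"
```

The strong exponential time hypothesis (SETH) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables has no $O((2-\varepsilon)^n)$-time algorithm (Impagliazzo & Paturi, 2001).

**Theorem 3 (Complexity of Separability)** *Separability can be decided, and a separating set found, in time $O(2^{|H|}N)$. Furthermore:*

*Case 1) If $|Y|=1$, time $O(N)$ suffices for every $H$.*

*Case 2) If $H=Y$, time $O(mN)$ suffices for any number of mixing variables.*

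*Case 3) With two binary mixing variables and arbitrary $H$, the problem is NP-complete. Under SETH it has no $(2-\varepsilon)^{|H|}N^{O(1)}$-time algorithm for any $\varepsilon>0$. Both statements hold even if $A$ and $B$ are singletons, $I=\emptyset$, all hidden nodes are parentless, and the four components share a topological order and are trees on the observed nodes.*

Thus the search over splits in Theorem 1 cannot be replaced by a polynomial-time condition unless P = NP.

**Searching for a smallest separating set.** For two trees of in-degree at most $d$, Varıcı et al. (2024a, Lemma 1) show that a separable pair has a separating set of size at most $3d$. For two general components, existence is easy to decide by Theorem 3, but minimizing the size is hard.

**Theorem 4 (Smallest Separating Set)** *In the basic model with two components that share a topological order, computing the minimum size of a separating set for two nodes is NP-hard.*

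## 5 Discussion

**Summary.** Two sets are separable in a mixture exactly when the hidden nodes can be split between them without an obstruction. This extends the tree characterization to arbitrary components, hidden and selection variables, and several mixing variables. The search over splits is unnecessary with one mixing variable, and the problem is NP-complete with two.

**Limitations.** All mixing variables are assumed to be latent, and the set of mixing parents of a node does not change with the context. Generic faithfulness is proved only for finite state spaces. The complexity results take the components as input and do not address estimation from samples.

**Future work.** It remains open to learn the inseparable pairs of the general model with few independence tests. Observed mixing variables are another direction, since conditioning on them changes the set of components under consideration.

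## A Proofs of the Main Results

### A.1 Proof of Theorem 1

**Necessity.** Let $S$ be an admissible separating set. Put $\gamma(v)=0$ if $v$ is connected to $A$ in $\mathcal P(S)$, and $\gamma(v)=1$ for all other nodes. Then $U_c\triangleq\{u\in U:\gamma(u)=c\}$ defines a split. Since $U\cap S=\emptyset$, Definition 1 gives

$$\mathrm{pa}^+_\ell(v)\cap U\subseteq U_{\gamma(v)}\qquad\text{for all } \ell \text{ and all } v\in\mathrm{an}_\ell^+(Z). \tag{6}$$

Let $K^*\triangleq\bigcap_\ell\mathrm{an}^+_\ell(Z)$. This set contains $Z$, and it contains the parents of each of its invariant nodes.

We claim that $w\hookrightarrow w'$ and $w'\in K^*$ imply $w\in K^*$. Let $w$ be anchored on side $c$, and let $w=v_0\to\dots\to v_k=w'$ be a $(1-c)$-path in $\mathcal G_\ell$. All nodes of the path lie in $\mathrm{an}^+_\ell(Z)$.

- If $v_1,\dots,v_k$ are invariant, walking backwards from $w'$ gives $w\in K^*$.
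- Otherwise, let $v_t$ be the first varying one. By (6), $\gamma(v_0)=c$ and $\gamma(v_t)=1-c$. Hence $v_0,\dots,v_t$ is not a path of $\mathcal P(S)$, so $v_s\in S\subseteq K^*$ for some $s<t$. The nodes $v_1,\dots,v_s$ are invariant, and again $w\in K^*$.

It follows that $K\subseteq K^*$. The node $v$ of any obstruction would therefore lie in $\mathrm{an}^+_\ell(Z)$, contradicting (6).

**Sufficiency.** Fix a split without an obstruction. Let $T\triangleq T_0\cap T_1$ and $S\triangleq T\setminus U$. Paths of length zero show that $K\subseteq T$. Hence $S$ is admissible and $Z\subseteq T$. Every directed path in a component is a $0$-path or a $1$-path, so

$$W\triangleq\bigcup_\ell\mathrm{an}^+_\ell(K)=T_0\cup T_1 .$$

Definition 4 gives three facts. The first two follow by prepending an edge to a path, and the third by prepending a relay to a chain.

- **(a)** If $v\in T_c$ is invariant, then $\mathrm{pa}(v)\subseteq T_c$.
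- **(b)** If $v\in\mathrm{an}^+_\ell(K)$ has a mixing parent in $U_c$, then $\mathrm{pa}_\ell(v)\subseteq T_c$.
- **(c)** If $w\in T_{1-c}$ is anchored on side $c$, then $w\in K$.

*Step 1: the edges of $\mathcal P(S)$.* By (c), a node of $T\setminus K$ is not anchored. It is therefore invariant and has no parent in $U$. By (a), all its parents lie in $T\setminus U=S$. Consequently, $\mathrm{an}^+_\ell(K)\cup T$ is closed under taking parents in $\mathcal G_\ell$, and it contains $\mathrm{an}^+_\ell(Z)$. Edges into $T\setminus K$ start in $S$ and are pruned. Thus every edge of $\mathcal P(S)$ arises from an edge

$$u\overset{\ell}{\to}v\quad\text{with}\quad v\in\mathrm{an}^+_\ell(K),\ \ u\notin S. \tag{7}$$

*Step 2: a coloring of $W$.* No node of $W$ is anchored on both sides, since there is no obstruction. For an anchored $w\in W$, let $\gamma(w)$ be its side. For an unanchored $w\in W\setminus T$, let $\gamma(w)$ be the unique $c$ with $w\in T_c$. Give the remaining nodes color $0$. Applying (c) to the anchored nodes, we obtain

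$$w\in T_c\iff\gamma(w)=c\qquad\text{for all }w\in W\setminus T. \tag{8}$$

*Step 3: the ends of each edge (7) have equal colors.*

- Suppose that $u\in U_c$, so that $\gamma(u)=c$. If $v$ is invariant, then $u$ anchors $v$ on side $c$. If $v$ is varying, then its mixing parents lie in $U_c$, because $\mathrm{pa}^+_\ell(v)$ does not meet both sides. In both cases $\gamma(v)=c$.
- Suppose that $u\notin U$. Then $u\notin T$, since $u\notin S$. If $v$ is varying, (b) gives $u\in T_{\gamma(v)}$. If $v$ is invariant, (a) shows that $v\notin T$. Then $v\in T_{\gamma(v)}$ by (8), and (a) gives $u\in T_{\gamma(v)}$. In both cases (8) yields $\gamma(u)=\gamma(v)$.

The nodes of $A$ have color $0$ and those of $B$ have color $1$. Hence $S$ separates them. ∎

### A.2 Proof of Theorem 2

**Necessity.** Let $S$ separate $A$ and $B$. The node $y$ cannot be connected to both sets in $\mathcal P(S)$. By symmetry, assume that the set $R$ of nodes connected to $A$ does not contain $y$. Every varying node of $\mathcal P(S)$ is adjacent to $y$, so $R$ consists of invariant nodes.

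Each $v\in R$ has a directed path to $Z$ in some component. Stop this path at its first node in $Z$. It then lies in $R$, so it is present in all components. Therefore

$$\mathrm{an}^+_\ell(R\cup B\cup I)\subseteq\mathrm{an}^+_\ell(Z)\qquad\text{for every }\ell .$$

Since $U\cap S=\emptyset$, every edge to which (R1) or (R2) applies for $R$ is an edge of $\mathcal P(S)$. Thus $R$ is closed under both rules. So $R(A)\subseteq R$, and $R(A)$ avoids $B\cup\{y\}$.

**Sufficiency.** Suppose that $R=R(A)$ avoids $B\cup\{y\}$. By (R1), it has no varying node. Let $S=I\cup(\mathrm{pa}^+(R)\setminus U)$. Then $Z\subseteq\mathrm{an}^+_\ell(R\cup B\cup I)$ for every $\ell$.

Consider an edge of $\mathcal P(S)$ that arises from $u\overset{\ell}{\to}v$ and has an end in $R$. We have $u\in\mathrm{pa}^+(R)\setminus S\subseteq U$, so (R1) or (R2) puts the other end in $R$. No edge of $\mathcal P(S)$ leaves $R$, and $S$ separates $A$ and $B$. ∎

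### A.3 Proof of Corollary 1

Here $U=\{i,j,y\}$. By Theorem 2, the three cases follow once we show that $R(\{i\})$ meets $\{j,y\}$ if and only if $i\in\Delta$ or there is a child chain from $i$ to $j$.

If $i\in\Delta$, then (R1) adds $y$. Given a child chain, (R2) adds $u_k,\dots,u_1$ in turn, and then (R1) adds $y$ or $j$.

Conversely, suppose that $i\notin\Delta$ and that no child chain exists. Let $R$ consist of $i$ and all nodes that begin a sequence satisfying (5) and ending at $j$. Then $R\cap U=\{i\}$, and no node of $R$ has $j$ or $y$ as a parent. Thus $R$ is closed under (R1). A child of $i$ in $\mathcal G_\ell$ is not an ancestor of $i$ there. If it lies in $\mathrm{an}^+_\ell(R\cup\{j\})$, it therefore begins a sequence (5). Thus $R$ is closed under (R2) as well, and $R(\{i\})\subseteq R$ avoids $\{j,y\}$.

For trees, take a shortest child chain. If $k\ge2$, then $u_2$ is invariant, since otherwise $u_1$ could be dropped. Hence $\mathcal G_{\ell_1}$ contains both $i\to u_2$ and $i\to u_1\rightsquigarrow u_2$, which is impossible in a tree. So $k=1$. As an ancestor of $j$ in $\mathcal G_{\ell_1}$, the node $u_1$ cannot be an invariant child of $j$. Hence $u_1\in\Delta$. ∎

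### A.4 Proof of Theorem 3

**Upper bounds.** Decomposing a $c$-path at its first varying node shows that the rules of Algorithm 1 compute $K$, $T_0$, $T_1$ and $W_\ell=\mathrm{an}^+_\ell(K)$. For a fixed split, the anchors are found in time $O(N)$. Each node enters each set at most once, so the propagation and the final test also take time $O(N)$. There are $2^{|H|}$ splits, and this number is at most $m$ when $H=Y$. This proves the general bound and Case 2.

For Case 1, compute $R(A)$ while maintaining the sets $\mathrm{an}^+_\ell(R\cup B\cup I)$. An edge $u\overset{\ell}{\to}v$ needs inspection only when $u$ enters $R$, when $v$ enters $R$, and when $v$ enters the $\ell$-th ancestor set. The total time is $O(N)$, and the same holds for $R(B)$.

**Case 3: construction.** A separating set can be checked by building $\mathcal P(S)$, so the problem is in NP. For hardness, consider a CNF formula with nonempty clauses in the variables $\beta_1,\dots,\beta_n\in\{0,1\}$.

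Create parentless mixing nodes $y_0,y_1$ with values in $\{0,1\}$, parentless hidden nodes $h_1,\dots,h_n$, and observed nodes $i,j$ with edges $y_0\to i$ and $y_1\to j$. Put $A=\{i\}$, $B=\{j\}$ and $I=\emptyset$.

For each clause $\bigvee_{s=1}^k(\beta_{r_s}=c_s)$, create new observed nodes along a path

$$b_0\to a_1\to w_1\to b_1\to a_2\to w_2\to b_2\to\dots\to a_k\to w_k\to b_k\to i .$$

Set $\sigma(b_0)=\{y_0,y_1\}$ and $\sigma(a_s)=\sigma(b_s)=\{y_{c_s}\}$ for $s\ge1$. The node $w_s$ is invariant, with parents $a_s$ and $h_{r_s}$. The edge $b_k\to i$ is always present. The other edges depend on the context:

- $b_{s-1}\to a_s$ is present exactly when $y_{c_s}$ has the value $s\bmod 2$;
- $w_s\to b_s$ is present exactly when $y_{c_s}$ has the value $(s+1)\bmod 2$.

This satisfies (1). A split with $y_0\in U_1$ or $y_1\in U_0$ has an obstruction at $i$ or $j$. The remaining splits correspond to assignments $\beta$ through $h_r\in U_{\beta_r}$. For these splits, $\mathrm{pa}^+_\ell(v)$ meets both sides only if $v$ is the node $b_0$ of a clause.

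**A violated clause gives an obstruction.** Each $w_s$ is anchored on side $1-c_s$. Consider the context in which both mixing nodes equal $(s+1)\bmod2$. It contains the path $w_s\to b_s\to a_{s+1}\to w_{s+1}$ if $s<k$, and the path $w_k\to b_k\to i$ if $s=k$. These are $c_s$-paths, so

$$w_1\hookrightarrow\dots\hookrightarrow w_k\hookrightarrow i .$$

In the context $(1,1)$, the node $b_0$ is an ancestor of $w_1$. This is an obstruction.

**A satisfied clause gives none.** Suppose that $\beta_{r_s}=c_s$, and let $Q$ be the part of the clause path from $b_0$ through $w_s$. The only edge leaving $Q$ is $w_s\to b_s$, and no component contains both this edge and $b_{s-1}\to a_s$.

A directed path that leaves $Q$ must therefore start at $a_s$ or $w_s$. Its first varying node after the start is $b_s$, so it is not a $(1-c_s)$-path. Both $a_s$ and $w_s$ are anchored only on side $c_s$. Hence no relay leaves $Q$, and $K\cap Q=\emptyset$. In each component, all descendants of $b_0$ lie in $Q$. Thus $b_0\notin\mathrm{an}^+_\ell(K)$ for every $\ell$.

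By Theorem 1, $i$ and $j$ are separable if and only if the formula is satisfiable.

**Making the components trees.** The components share a topological order and are forests on the observed nodes. Add an observed sink with mixing parents $y_0,y_1$. In each component, give it one further parent from each tree of the forest. The components become trees on the observed nodes. The sink has no directed path to any other node, so the obstructions do not change.

Finally, $|H|=n+2$ and $N$ is linear in the size of the formula. This proves both lower bounds. ∎

### A.5 Proof of Theorem 4

Let $\Gamma$ be an undirected graph with $n$ vertices and independence number $\alpha(\Gamma)$. Create nodes $i,j,y$ and, for each vertex $r$, a block $\{u_r^1,u_r^2,u_r^3,g_r,w_r\}$. Both components contain

$$i\to u_r^t\to w_r\ \ (t=1,2,3),\qquad y\to g_r\to w_r,\qquad y\to j .$$

In addition, $\mathcal G_1$ contains $u^1_{r}\to g_{r'}$ for every ordered pair of adjacent vertices $r,r'$, and $\mathcal G_2$ contains every edge $w_r\to j$. The components share a topological order. We show that the smallest separating set for $i$ and $j$ has size $3n-\alpha(\Gamma)$.

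Let $S$ be a separating set, and suppose that $u_r^t\notin S$ for some $t$. Then $w_r\in S$, or else $i-u_r^t-w_r-j$ is a path of $\mathcal P(S)$. Also $g_r\in S$, or else $i-u_r^t-w_r-g_r-y-j$ is one. Hence $S$ has at least two nodes in every block, and if it has exactly two, they are $g_r$ and $w_r$.

Let $J$ be the set of vertices whose blocks have exactly two nodes in $S$. Adjacent $r,r'\in J$ would give the path $i-u_r^1-g_{r'}-y-j$. So $J$ is independent, and $|S|\ge3n-\alpha(\Gamma)$.

Conversely, for an independent set $J$, let

$$S=\{g_r,w_r:r\in J\}\cup\{u_r^1,u_r^2,u_r^3:r\notin J\}.$$

Let $R$ consist of $i$, all nodes $u_r^t$, and the nodes $w_r$ with $r\in J$. An edge of $\mathcal P(S)$ leaving $R$ could arise only from $u_r^1\overset{1}{\to}g_{r'}$ with $r\in J$. Then $r'\notin J$. The only proper descendant of $g_{r'}$ in $\mathcal G_1$ is $w_{r'}$, and neither node lies in $Z$. Thus this edge is pruned, and $S$ is a separating set of size $3n-|J|$. Computing $\alpha(\Gamma)$ is NP-hard, which completes the proof. ∎

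## B Proof of Proposition 1

### B.1 Agreement with the composite DAG

We use the following test (Darwiche, 2009, Chapter 4). In a DAG, $S$ d-separates $A$ and $B$ if and only if they are disconnected after deleting the nodes outside $\mathrm{an}^+(A\cup B\cup S)$ and the edges out of $S$.

Since the mixing nodes are parentless, this test turns the composite DAG into the graph $\mathcal Q$ formed from disjoint copies of the graphs $\mathcal P_\ell(S)$ by identifying the copies of each mixing node. Forgetting the copy indices maps a path of $\mathcal Q$ to a walk of $\mathcal P(S)$. Thus separation implies d-separation.

Conversely, suppose that $\mathcal Q$ has no path between copies of $A$ and copies of $B$. Let $Y_A$ be the set of mixing nodes connected in $\mathcal Q$ to a copy of $A$. Call a connected component of $\mathcal P_\ell(S)$ a *piece at $\ell$*, and call it *linked* if it meets $A\cup Y_A$. A linked piece avoids $B$ and $Y\setminus Y_A$.

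If $C$ is a piece at $\ell$ and $\ell''$ agrees with $\ell$ on $C\cap Y$, then $C$ lies inside a piece at $\ell''$. Indeed, each $v\in C$ has $\sigma(v)\subseteq C$, so its parents are unchanged. A directed path from $v$ to $Z$ in $\mathcal G_\ell$, stopped at its first node in $Z$, lies in $C$ and therefore persists. Hence all nodes and edges of $C$ belong to $\mathcal P_{\ell''}(S)$.

Now suppose that a linked piece at $\ell$ meets an unlinked piece at $\ell'$. Let $\ell''$ equal $\ell$ on $Y_A$ and $\ell'$ elsewhere. Both pieces lie inside one piece at $\ell''$, and that piece is linked. The union of all linked pieces therefore contains every piece that it meets. It contains $A$ and avoids $B$, so $S$ separates them. ∎

### B.2 Markov property and generic faithfulness

The proof adapts response functions (Balke & Pearl, 1994), the c-component factorization (Tian & Pearl, 2002), and the polynomial method for genericity (Meek, 1995). By (1),

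$$\mathrm{in}_v(x')=\mathrm{in}_v(x)\iff x'\text{ agrees with }x\text{ on }\mathrm{pa}_{x_Y}(v). \tag{9}$$

**Step 1: response tables.** For each node $v$ and input $\rho$, draw an *entry* $\tau_{v,\rho}$ independently from $\theta_v(\cdot\mid\rho)$. For any set $Z$ and value $x_Z$, the system

$$\xi_Z=x_Z,\qquad \xi_v=\tau_{v,\mathrm{in}_v(\xi)}\quad(v\notin Z) \tag{10}$$

has exactly one solution. To see this, assign values one at a time. Choose a context consistent with the values assigned so far, and an unassigned node whose parents in that context are all assigned. By (9), its input is the same under every completion. Its value is thus forced, and its equation remains true afterwards.

The solution for $Z=\emptyset$ has law $p_\theta$, which also shows that (2) is a distribution. By uniqueness, this solution equals $x_Z$ on $Z$ exactly when the solution of (10) satisfies $\tau_{z,\mathrm{in}_z(\xi)}=x_z$ for all $z\in Z$.

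**Step 2: factorization.** Let $Z=A\cup B\cup S$. Define $\mathcal P^\circ$ as in Definition 1, with $u\notin Z$ in place of $u\notin S$, and call its connected components *districts*. Every district meets $Z$. For a district $D$, let

$$\partial D\triangleq Z\cap\bigcup_\ell\mathrm{pa}^+_\ell\big(D\cap\mathrm{an}^+_\ell(Z)\big),\qquad F_D(x_Z)\triangleq\Pr\big[\tau_{z,\mathrm{in}_z(\xi)}=x_z\ \text{ for all } z\in D\cap Z\big].$$

The event defining $F_D$ depends only on $x_{\partial D}$ and the entries of nodes in $D$. Indeed, let two systems (10) agree on these, let $\xi,\xi'$ be their solutions, and put $\ell=\xi_Y$. Every $\mathcal G_\ell$-parent of a node in $D\cap\mathrm{an}^+_\ell(Z)$ lies in that set or in $\partial D$. By (9) and induction along $\mathcal G_\ell$, the nodes of that set have the same inputs and values under $\xi$ and $\xi'$. It follows that

$$p_\theta(x_Z)=\prod_D F_D(x_Z). \tag{11}$$

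Next, $S$ fails to separate $A$ and $B$ exactly when some $\partial D$ meets both sets. One direction holds because each node of $\partial D\setminus S$ lies in $D$ or is adjacent to $D$ in $\mathcal P(S)$. For the other, take a shortest path from $A$ to $B$ in $\mathcal P(S)$. Its interior lies in one district $D$, and both ends lie in $\partial D$. If the path is a single edge, take the district of the head of that edge.

Hence, if $S$ separates $A$ and $B$, no factor of (11) involves both $x_A$ and $x_B$. This proves conditional independence. The remaining steps prove the converse.

**Step 3: transmitting a change.** Let $v_0\to\dots\to v_k=z\in Z$ be a path in $\mathcal G_\ell$, with $k\ge1$ and interior outside $Z$. Choose a joint value $x^*$ that extends $x_Z$ and $\ell$. Let each $v\in\{v_1,\dots,v_k\}$ return $x^*_v$ on the input $\mathrm{in}_v(x^*)$, and a different value on all other inputs. Let every other node $v$ return $x^*_v$ on all inputs. Then $\xi=x^*$.

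Suppose that a change to the entries of $v_0$, or to its prescribed value, gives $\xi_{v_0}\ne x^*_{v_0}$. By (9) and induction along the path, it also gives $\mathrm{in}_z(\xi)\neq\mathrm{in}_z(x^*)$.

**Step 4: $F=F_D(x_Z)$ is an irreducible polynomial.** Use free coordinates for each distribution $\theta_v(\cdot\mid\rho)$, so that each entry has its own block of variables. Then $F$ has degree at most one in each block. At point masses it equals the indicator of its defining event, so it is nonconstant.

Suppose that $F=F_1F_2$. No block occurs in both factors. Put an entry in class 1 if its block occurs in $F_1$, and in class 2 otherwise. If two entries lie in different classes and all others are fixed, the table of values of $F$ has rank at most one.

Let $\eta$ denote the entries of the nodes outside $Z$. For $z\in D\cap Z$, write $\rho_z(\eta)\triangleq\mathrm{in}_z(\xi)$. Suppose that $\eta$ and $\eta'$ differ in a single entry $e$ and that $\rho_z(\eta)\ne\rho_z(\eta')$. Set all entries of each $z'\in Z$ to $x_{z'}$, except for the entry $(z,\rho_z(\eta))$. Let that entry range over $x_z$ and one other value, and let $e$ range over its values in $\eta$ and $\eta'$. The resulting $2\times2$ table has three ones and one zero, so it has rank two. Hence $e$ is in the same class as $(z,\rho_z(\eta))$ and, by symmetry, as $(z,\rho_z(\eta'))$.

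Any two values of $\eta$ are joined by single-entry changes. Therefore one class contains the whole set $J_z$ formed by the entries $(z,\rho_z(\eta))$, over all $\eta$, and the entries on which $\rho_z$ depends. The polynomial $F$ involves only entries of $\bigcup_{z\in D\cap Z}J_z$. It remains to show that all the sets $J_z$ lie in the same class.

Let $C(z)$ be the set of nodes outside $Z$ that, in some component, have a directed path to $z$ with no other node in $Z$. Each set $C(z)\cup\{z\}$ is connected in $\mathcal P^\circ$, and every edge of $\mathcal P^\circ$ lies within one such set. Since $D$ is connected, it suffices to prove that $J_z$ meets $J_{z'}$ whenever $C(z)$ meets $C(z')$.

Choose the earliest node $u\in C(z)\cap C(z')$ in a topological order of some fixed component. A node outside $Z$ that is a parent of $u$ in all components would be an earlier such node. Thus $u$ has no mixing parent, and all its parents lie in $Z$. Its input is therefore determined by $x_Z$. By Step 3, both $\rho_z$ and $\rho_{z'}$ depend on the entry of $u$ at this input.

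All blocks occurring in $F$ thus lie in one class, and $F_1$ or $F_2$ is constant.

**Step 5: generic dependence.** Suppose that $\partial D$ contains $a\in A$ and $b\in B$. Fix any value $x^{00}$ of $X_Z$. Obtain $x^{10}$, $x^{01}$ and $x^{11}$ by changing the value of $a$, of $b$, and of both. Independence given $X_S=x^{00}_S$ requires

$$p_\theta(x^{00})\,p_\theta(x^{11})=p_\theta(x^{10})\,p_\theta(x^{01}). \tag{12}$$

Suppose that (12) holds identically in $\theta$. Making the entries outside $D$ uniform turns every other factor of (11) into a positive constant that does not depend on $x_Z$. So (12) also holds with $F_D$ in place of $p_\theta$.

By Step 4 and unique factorization, $F_D(x^{00})$ is a scalar multiple of $F_D(x^{10})$ or of $F_D(x^{01})$. By symmetry, assume the former. Evaluation at uniform entries shows that the scalar is $1$.

However, there are deterministic entries with $F_D(x^{00})=1$ and $F_D(x^{10})=0$. If $a\in D$, set all entries of each $z\in Z$ to $x^{00}_z$. If $a\notin D$, some component has a directed path from $a$ to $D\cap Z$ with interior outside $Z$, and Step 3 supplies the entries. This is a contradiction.

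Hence (12) is a nontrivial polynomial equation, and it holds only on a Lebesgue-null set. There are finitely many choices of $x^{00}$, which completes the proof. ∎
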